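# Comparing Linear Programming Relaxations of Gibbs Energy Minimization Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**—The LP relaxation of weighted constraint satisfaction is tightened by adding zero constraints on clusters of variables and coupling them to the other constraints. Werner asked which coupling schemes yield the same relaxation. We prove that no algorithm can tell. Given a graph and two nested families of clusters, it is undecidable whether the two relaxations coincide for all finite domains. This holds for binary constraints and fully coupled clusters, with cluster size and treewidth bounded by an absolute constant. Consequently, it is undecidable whether a single added zero constraint can ever improve the bound, and the number of states needed to exhibit an improvement has no computable bound. In contrast, the corresponding question about local consistency of crisp constraints is decidable for fully coupled clusters. Without zero constraints, the LP question reduces to graph connectivity.

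**Index Terms**—weighted constraint satisfaction, Markov random field, linear programming relaxation, marginal polytope, coupling scheme, local consistency, undecidability

## 1 Introduction

This paper concerns the weighted constraint satisfaction problem (WCSP), also called Gibbs energy minimization: maximize a sum of functions, each depending on a few discrete variables. Its linear programming (LP) relaxation, due to Schlesinger [1], keeps one probability distribution per function and requires overlapping distributions to have equal marginals. The usual way to tighten it is to keep distributions on further clusters of variables [2], [3], [4]. Werner [2] arranged these relaxations into one hierarchy. A cluster enters as a *zero constraint*, and a *coupling scheme* lists the pairs of distributions that must agree.

Very different schemes can define the same relaxation. Since every cluster costs time and memory, one wants to know which clusters matter, and when one proposed relaxation subsumes another. Werner left it open to characterize when two schemes are equivalent [2, Footnotes 3 and 10]. A scheme does not mention the domains of the variables, so we ask for equivalence over all finite domains. For given domains, the two polytopes can be compared by brute force.

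Our contributions are as follows.

*Equivalence is undecidable:* With zero constraints, no effective characterization exists (Theorem 2). This already holds for binary WCSPs and two nested families of fully coupled clusters, even when cluster size and treewidth are bounded by a constant. The constant is very large and we do not optimize it.

*Local consistency is decidable:* Every family of clusters also defines a local consistency test for the crisp constraint satisfaction problem (CSP). The parallel between the two hierarchies is a main theme of [2]. We show that the relative strength of two such tests can be decided (Theorem 9). Hence the two hierarchies are ordered differently.

*Schemes without zero constraints:* Here a simple connectivity condition answers the question (Proposition 1).

### 1.1 Other Works

Much is known about when a relaxation is *exact*. The junction tree theorem and Vorob'ev's theorem [5] tie exactness to acyclicity, and bounded treewidth makes a fixed level of the Sherali–Adams hierarchy exact [6]. Carbonnel et al. [7] characterize the structures on which a given level is always tight. Weller et al. [8] study tightness for Boolean variables. Our question compares two relaxations, neither of which need be exact.

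Rules that change a scheme without changing the relaxation appear in [9], [10]. By Corollary 3, no effective set of such rules is complete once zero constraints are allowed. Cutting plane methods [4], [11], [12] search for clusters that help on one given instance. We ask whether a cluster helps on any instance.

Related undecidable problems include equivalence of Datalog programs [13], conservative extensions of existential rules [14], and implication of conditional independence statements [15]. Our problem has no independence constraints, only linear equalities between marginals, and its crisp counterpart is decidable.

We use several known ideas. Attaching conditionally independent copies of variables underlies both the junction tree theorem and the copy lemma of Zhang and Yeung [16]. Encoding Post's correspondence problem by a probabilistic automaton is classical [17], and Rote [18] treats a fixed automaton. The parity argument in §6.3 is in the spirit of Tseitin formulas [19]. To our knowledge, Theorems 2 and 9 are new.

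## 2 Notation and Problem Formulation

Let $V$ be a finite set of variables. Each $v\in V$ has a finite non-empty domain $X_v$, and $X_A=\prod_{v\in A}X_v$. Let $E$ be a family of non-empty subsets of $V$. The WCSP is

$$\max_{x_V\in X_V}\sum_{A\in E}f_A(x_A),\qquad f_A\colon X_A\to\mathbb R. \tag{1}$$

A **coupling scheme** is a subset $J$ of $I(E)=\{(A,B)\mid A,B\in E,\ B\subset A\}$. The polytope $P(E,X_V,J)$ consists of the collections of probability distributions $\mu_A$ on $X_A$, $A\in E$, such that

$$\sum_{x_{A\setminus B}}\mu_A(x_A)=\mu_B(x_B)\qquad\forall (A,B)\in J,\ x_B\in X_B. \tag{2}$$

Except in §3, we assume that $E$ contains all singletons, and we add zero constraints in the following standard way. A **cluster family** is a family $\mathcal S\supseteq E$ of non-empty subsets of $V$ that is closed under taking non-empty subsets. A **solution** of $\mathcal S$ is a point of $P(\mathcal S,X_V,I(\mathcal S))$. To specify one, it suffices to give distributions on a generating set of clusters that agree on pairwise intersections.

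Let $R(\mathcal S,X_V)$ be the set of restrictions of solutions to $E$. The relaxation of (1) maximizes $\sum_{A\in E}\sum_{x_A}f_A(x_A)\mu_A(x_A)$ over this polytope.

**Definition 1.** *Cluster families $\mathcal S,\mathcal S'$ for $E$ are **equivalent** iff $R(\mathcal S,X_V)=R(\mathcal S',X_V)$ for all finite domains.*

Thus, equivalent families give the same upper bound for every WCSP on $E$, and inequivalent families do not.

**Example 1.** Let $E$ be the cycle on variables $1,2,3,4$. The family generated by $\{1,2,3\},\{1,3,4\}$ and the family generated by $\{1,2,4\},\{2,3,4\}$ are both junction trees. They are equivalent although neither contains the other. □

We will often use one operation. Let $\mu$ be a solution, let $B\subseteq A$ with $A\in\mathcal S$, and suppose we have sampled some random variables, among them a copy of $B$ with distribution $\mu_B$. To **attach $A$ along $B$** is to sample fresh copies of the variables $A\setminus B$ from $\mu_A$ conditioned on that copy of $B$, independently of everything else. The resulting copy of $A$ has distribution $\mu_A$, and the joint distribution of the earlier variables is unchanged.

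## 3 Schemes without Zero Constraints

We start with the case in which nothing is projected away.

**Proposition 1.** *Let all domains have at least two states and let $J_1,J_2\subseteq I(E)$. Then $P(E,X_V,J_1)\subseteq P(E,X_V,J_2)$ iff, for every $(A,B)\in J_2$, the undirected graph $(E,J_1)$ has a path from $A$ to $B$ on which every hyperedge contains $B$.*

*Proof:* All distributions along such a path have the same marginal on $B$, which proves sufficiency.

Suppose there is no such path for some $(A,B)\in J_2$. Let $\mathcal C$ be the set of hyperedges reachable from $B$ by such paths. For each $v\in B$ choose a non-zero function $\chi_v\colon X_v\to[-1,1]$ whose values sum to zero. Put

$$\mu_C(x_C)=\frac{1+\prod_{v\in B}\chi_v(x_v)}{|X_C|}\qquad\text{for }C\in\mathcal C,$$

and let all other $\mu_C$ be uniform. Consider $(C,C')\in J_1$. If $B\subseteq C'$, then both or neither of $C,C'$ lie in $\mathcal C$. Otherwise $\mu_{C'}$ is uniform, and marginalizing $\mu_C$ to $C'$ cancels the product term, if present. So $\mu$ satisfies $J_1$. It violates $(A,B)$ because $\mu_A$ is uniform and $\mu_B$ is not. □

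## 4 Schemes with Zero Constraints

Recall that $\Pi_1$ is the class of complements of recursively enumerable sets. A $\Pi_1$-complete set is undecidable and is not recursively enumerable.

**Theorem 2.** *There is a constant $K$ for which the following problem is $\Pi_1$-complete. Given the hypergraph $E$ of vertices and edges of a graph of treewidth at most $K$, and cluster families $\mathcal S\subseteq\mathcal S'$ for $E$ with clusters of size at most $K$, decide whether $\mathcal S$ and $\mathcal S'$ are equivalent.*

**Corollary 3.** *Under the restrictions of Theorem 2:*

1. *Equivalence is undecidable even if $\mathcal S'\setminus\mathcal S$ is a single cluster.*
2. *For inequivalent families, let $d$ be the least number such that the relaxations differ when every domain has $d$ states. No computable function of the input bounds $d$.*
3. *No effective system of rules derives exactly the true equivalences.*

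*Proof:* For 1, add the clusters of $\mathcal S'\setminus\mathcal S$ one at a time, in order of increasing size. The relaxations form a decreasing chain, whose ends coincide iff all consecutive members do. For 2, note that $d$ exists because domains can be padded with states of probability zero. A computable bound on $d$ would decide equivalence. Statement 3 holds because derivable equivalences are recursively enumerable. □

The idea behind Theorem 2 is as follows. From a solution of $\mathcal S$, repeated attaching produces an infinite supply of distributions, indexed by words. The clusters of $\mathcal S'$ impose a linear recurrence whose solution is an infinite mixture of these distributions. They also require certain differences of the mixture weights to be non-negative. The weights are computed by an automaton, and their non-negativity is undecidable.

We describe the recurrence in §5, express it by marginal constraints in §6, and turn these constraints into clusters in §7.

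## 5 Networks

Fix finite sets $Q$ of *control states* and $\Sigma$ of *letters*. An **action** is an element of $\Sigma\cup\{\mathsf{copy},\mathsf{reset}\}$. A **move** is a triple $(\sigma,a,\sigma')$ with $\sigma,\sigma'\in Q$ and $a$ an action.

A **network** is a finite bipartite multigraph without isolated nodes. Its nodes are *left* or *right*, and each arc carries a non-empty set of moves. A *coupling* of two distributions is a joint distribution having them as marginals. We need two ways to solve a network.

**Definition 2.** *Let $\Gamma$ be a finite group with chosen elements $g_a$, $a\in\Sigma$, and put $g_{\mathsf{copy}}=1$. A **$\Gamma$-solution** assigns to each node a distribution on $Q\times\Gamma$, subject to the following condition. For each arc, the distributions at its left and right ends have a coupling supported on pairs $((\sigma,x),(\sigma',x'))$ for which the arc has a move $(\sigma,a,\sigma')$ such that*

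- *$a\ne\mathsf{reset}$ and $x'=xg_a$, or*
- *$a=\mathsf{reset}$ and $x'=1$.*

A **trace** is a finite word over $\Sigma\cup\{\mathsf{copy}\}$.

**Definition 3.** *A **free solution** assigns to each node a distribution on pairs $(\sigma,\tau)$, where $\sigma\in Q$ and $\tau$ is a trace. Traces have odd length at left nodes and even length at right nodes. For each arc, the distributions at its ends have a coupling supported on pairs $((\sigma,\tau),(\sigma',\tau'))$ for which the arc has a move $(\sigma,a,\sigma')$ such that*

- *$a\ne\mathsf{reset}$, and $\tau'=\tau a$ or $\tau=\tau'a$, or*
- *$a=\mathsf{reset}$ and $\tau'$ is empty.*

### 5.1 A Fixed Automaton

We use the following form of Post's problem. There are disjoint finite alphabets $\Sigma,\Delta$ and morphisms $\varphi,\psi\colon\Sigma^*\to\Delta^*$ such that the set

$$\{\,z\in\Delta^*\mid z\varphi(w)\ne\psi(w)\ \text{ for all }w\in\Sigma^*\,\} \tag{6}$$

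is $\Pi_1$-complete. This is the textbook reduction to the modified correspondence problem [20], applied to a universal Turing machine. In that reduction only the first pair of words depends on the input. We call the words in (6) **safe**.

**Lemma 4.** *There are a finite set $Z$, a state $q_0\in Z$, subsets $Z_-,Z_+\subseteq Z$, an integer $N$ and a function $\delta\colon Z\times(\Sigma\cup\Delta)\times\{1,\dots,N\}\to Z$ with the following property. Let $p_w$ be the distribution of the state reached from $q_0$ on the word $w$, when the third arguments of $\delta$ are independent and uniform. Then $z$ is safe iff*

$$p_{zw}(Z_-)\le p_{zw}(Z_+)\qquad\forall w\in\Sigma^*. \tag{7}$$

*Proof:* Identify $\Delta$ with the digits $1,\dots,|\Delta|$ and read words as numbers in base $|\Delta|+1$. Distinct words give distinct numbers. Keep two such numbers $U,W$, initially zero. A letter $a\in\Delta$ appends $a$ to $U$. A letter $a\in\Sigma$ appends $\varphi(a)$ to $U$ and $\psi(a)$ to $W$.

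Each letter acts on $(U,W)$ by an integer affine map. The entries of the row vector

$$v=(1,\ U,\ W,\ U^2,\ UW,\ (U-W)^2)$$

form an integer basis of the polynomials of degree at most two. Hence each letter $a$ multiplies $v$ by an integer matrix $M_a$. Initially $v=(1,0,\dots,0)$, and $z$ is safe iff $v_6\ge v_1$ after reading $zw$, for every $w\in\Sigma^*$.

Let $N$ bound the absolute row sums of these matrices. Let $Z$ consist of a sink and the pairs $(j,\pm)$, $1\le j\le6$, with $q_0=(1,+)$. On letter $a$, move from $(j,\epsilon)$ to $(j',\epsilon\cdot\operatorname{sign}M_a(j,j'))$ with probability $|M_a(j,j')|/N$, and to the sink with the remaining probability. By induction,

$$p_w(j,+)-p_w(j,-)=N^{-|w|}v_j,$$

where $v$ is the vector after reading $w$. Take $Z_+=\{(6,+),(1,-)\}$ and $Z_-=\{(6,-),(1,+)\}$. □

### 5.2 The Network of a Word

**Lemma 5.** *There are fixed $Q,\Sigma$ and an algorithm that turns each $z\in\Delta^*$ into a network of maximum degree at most 6, such that:*

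- *if $z$ is safe, the network has a free solution;*
- *otherwise it has no $\Gamma$-solution, for some finite group $\Gamma$ with $|\Gamma|\ge|Q|$ and some elements $g_a$.*

*Proof:* Let $\Theta=\{1,\dots,N\}\times(\Sigma\cup\{\mathsf{reset}\})$ and $Q=Z\times Z\times\Theta$. Write $\sigma=(q,r,t)$ and $\sigma'=(q',r',t')$, with $t=(k,a)$. We think of $q$ as the current state, $r$ as the restart state and $t$ as a die. Fix a cyclic permutation $\theta$ of the whole set $\Theta$, and let it act on the component $t$ of $\sigma$.

For $z=z_1\cdots z_n$, the left nodes are $\mathsf L_0,\dots,\mathsf L_n$. The right nodes are $\mathsf F_0,\dots,\mathsf F_n$, $\mathsf S_1,\dots,\mathsf S_n$ and $\mathsf R$. Table 1 lists the arcs.

| type | ends | moves |
|---|---|---|
| 1 | $\mathsf L_i,\mathsf F_i$ | $(\sigma,\mathsf{copy},\sigma)$, with $r=q_0$ if $i=0$ |
| 2 | $\mathsf L_i,\mathsf F_i$ | $(\sigma,\mathsf{copy},\theta\sigma)$ |
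| 3 | $\mathsf L_{i-1},\mathsf S_i$ | $(\sigma,\mathsf{reset},\sigma')$ with $r'=\delta(r,z_i,k)$ |
| 4 | $\mathsf L_i,\mathsf S_i$ | $(\sigma,\mathsf{reset},\sigma')$ with $r'=r$ |
| 5 | $\mathsf L_n,\mathsf R$ | $(\sigma,a,\sigma')$ with $t=(k,a)$, where $q'=\delta(q,a,k)$ if $a\in\Sigma$, and $q'=r$ if $a=\mathsf{reset}$ |
| 6 | $\mathsf L_n,\mathsf R$ | $(\sigma,\mathsf{copy},\sigma)$ |
| 7 | $\mathsf L_n,\mathsf F_n$ | $(\sigma,\mathsf{copy},\sigma')$ with $q\notin Z_-$ or $q'\in Z_+$ |

TABLE 1. The arcs of the network. Unmentioned components are arbitrary.

Put $\beta=1/(|\Sigma|+1)$. The numbers $\beta^{|w|+1}$, $w\in\Sigma^*$, sum to one.

*Suppose $z$ is safe.* For $w=a_1\cdots a_l$ let $\tau(w)=\mathsf{copy}\,a_1\cdots\mathsf{copy}\,a_l$. Draw $w$ with probability $\beta^{|w|+1}$ and then $q$ from $p_{zw}$. Independently, draw $r$ from $p_{z_1\cdots z_i}$ and $t$ uniformly. The distributions at the nodes are as follows.

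- At $\mathsf L_i$, take $(\sigma,\tau(w)\,\mathsf{copy})$.
- At $\mathsf F_i$, take $(\sigma,\tau(w)\,\mathsf{copy}\,\mathsf{copy})$.
- At $\mathsf R$, take $(\sigma,\tau(w))$, drawn with $i=n$.
- At $\mathsf S_i$, take the empty trace, draw the restart state from $p_{z_1\cdots z_i}$, and fix the other two components.

The couplings of types 1, 3, 4 and 6 are immediate. Type 2 uses that $t$ is uniform and independent of the rest. For type 7, condition on $w$. By (7), two copies of $p_{zw}$ can be coupled so that $q\in Z_-$ implies $q'\in Z_+$.

For type 5, apply the action shown by the die and draw $r',t'$ afresh. The trace becomes $\tau(wa)$ with probability $\beta^{|w|+2}$, and then $q'$ has distribution $p_{zwa}$. It becomes empty with probability $\beta$, and then $q'$ has distribution $p_z$. This is the distribution at $\mathsf R$. So we have a free solution.

*Suppose there is a $\Gamma$-solution.* By types 1 and 2, the distribution at $\mathsf L_i$ is invariant under $\theta$. Hence $t$ is uniform and independent of $(q,r,x)$. By types 1, 3 and 4 and induction, the restart state at $\mathsf L_i$ has distribution $p_{z_1\cdots z_i}$.

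Let $\eta$ be the distribution of $(q,x)$ at $\mathsf L_n$. For $a\in\Sigma$, let $T_a\eta$ be the distribution of $(\delta(q,a,k),xg_a)$ with $k$ uniform and independent. Let $\eta_0$ be the distribution of $(r,1)$. Types 5 and 6 give

$$\eta=\beta\eta_0+\beta\sum_{a\in\Sigma}T_a\eta .$$

Since $\beta|\Sigma|<1$, iterating this equation gives

$$\eta(q,x)=\sum_{w:\ g_w=x}\beta^{|w|+1}p_{zw}(q), \tag{8}$$

where $g_w$ is the product of the $g_a$ along $w$. Types 1 and 7 give

$$\eta(Z_-\times\{x\})\le\eta(Z_+\times\{x\})\qquad\forall x\in\Gamma. \tag{9}$$

Now let $z$ be unsafe, so that $\varepsilon=p_{zw_0}(Z_-)-p_{zw_0}(Z_+)>0$ for some $w_0$. The words longer than $l$ have total weight $(\beta|\Sigma|)^{l+1}$. Choose $l\ge\max\{|w_0|,|Q|\}$ for which this is less than $\varepsilon\beta^{|w_0|+1}$.

Let $\Gamma$ be the group of permutations of the words of length at most $l$, acting on the right. Let $g_a$ extend the partial injection $w\mapsto wa$. Distinct words of length at most $l$ then have distinct products. By (8), inequality (9) fails at $x=g_{w_0}$. So there is no $\Gamma$-solution. □

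## 6 Simulating Networks by Marginal Constraints

An arc says that *one of* several moves takes place. To express this disjunction by marginal constraints, we must overcome an obstacle. The marginals on the edges are prescribed, so they must be the same whichever move is made.

### 6.1 A Fixed Graph and Cluster Family

The following objects depend only on $Q$ and $\Sigma$. Start with five variables $o,s,s',y,y'$, called **ports**, and the following directed **links**:

- for each $\sigma\in Q$, one link from $o$ to $s$ and one from $o$ to $s'$;
- for each $a\in\Sigma\cup\{\mathsf{copy}\}$, one link from $y$ to $y'$;
- for $\mathsf{reset}$, one link from $o$ to $y'$.

Subdivide each link by a new port. Its two halves are called **tests**. We also regard a test as the set of its two ports. Distinct tests share at most one port. The **branch** of a move $(\sigma,a,\sigma')$ is the set of six tests on the link $\sigma$ to $s$, the link $a$, and the link $\sigma'$ to $s'$.

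A **clause** $\kappa$ is any non-empty set of tests. Give it a set $I_\kappa$ of indices, two for each of its tests, so that $|I_\kappa|\ge2$. The sets $I_\kappa$ are pairwise disjoint. Write $e(i)$ for the test of index $i$.

The vertices of the graph $G$ are the ports, a variable $\omega$, a variable $h_\kappa$ for each clause, and a variable $c_i$ for each index. Its edges are

- $\omega u$, for every port $u$;
- $c_iu$, for $u\in e(i)$;
- $c_ih_\kappa$, for $i\in I_\kappa$.

Note that tests are not edges of $G$. Let $\alpha$ consist of $\omega$ and all the $c_i$. The cluster family $\mathcal S_0$ is generated by the following sets, for all tests $e$, clauses $\kappa$ and $i\in I_\kappa$:

$$\begin{aligned}
\Lambda_e&=\alpha\cup e,\\
\Phi_i&=e(i)\cup\{h_\kappa\}\cup\{c_j\mid j\in I_\kappa,\ j\ne i\},\\
\Psi_i&=e(i)\cup\{h_\kappa,c_i\}.
\end{aligned}$$

Every edge of $G$ lies in one of them.

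Now consider a network. Call its nodes and arcs **blocks**, and give each block $b$ a set of variables $D_b$. For a left node, $D_b=\{\omega,o,s,y\}$. For a right node, $D_b=\{\omega,o,s',y'\}$. For an arc $\rho$, let $\mathcal K_\rho$ be the set of clauses that meet the branch of every move of $\rho$. Then $D_\rho$ consists of $\omega$, all ports, and the variables $h_\kappa,c_i$ with $\kappa\in\mathcal K_\rho$ and $i\in I_\kappa$.

**Definition 4.** *Let $\mu$ be a solution of $\mathcal S_0$. A **realization** of the network over $\mu$ consists of distributions $\nu_b$ on $X_{D_b}$, one per block, such that for every arc $\rho$:*

- *$\nu_\rho$ agrees with $\mu$ on every edge of $G$ inside $D_\rho$;*
- *$\nu_\rho$ has marginal $\nu_n$ on $D_n$, for both ends $n$ of $\rho$.*

### 6.2 From Free Solutions to Realizations

**Lemma 6.** *A network with a free solution has a realization over every solution $\mu$ of $\mathcal S_0$.*

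*Proof:* Sample $\alpha\cup\{o\}$ from $\mu$. Suppose we have sampled a copy of a port $u$ of a test $e$. To *walk along $e$* is to attach $\Lambda_e$ along $\alpha\cup\{u\}$, which yields a fresh copy of the other port. To walk along a link, in either direction, is to walk along its two tests in turn. The variables $\alpha$ are never resampled during a walk.

Given $(\sigma,\tau)$, walk from $o$ along the link $\mathsf{reset}$ and then along the links named by $\tau$. The walk ends in a copy of $y$ if $|\tau|$ is odd, and of $y'$ if it is even. Also walk from $o$ along the link $\sigma$, to $s$ in the first case and to $s'$ in the second. Let $\mu^{\sigma,\tau}$ be the joint distribution of $\omega$, $o$ and the ends of these two walks. For a node $n$, define $\nu_n$ as the mixture of the $\mu^{\sigma,\tau}$ with the weights given by the free solution.

Consider an arc $\rho$, a pair $((\sigma,\tau),(\sigma',\tau'))$ in the support of its coupling, and a corresponding move $(\sigma,a,\sigma')$. Perform the walks for both members of the pair from the same sample of $\alpha\cup\{o\}$. If $a\ne\mathsf{reset}$, one trace extends the other, and we let their walks share the common part. If $a=\mathsf{reset}$, we make separate walks.

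This supplies values for the five original ports and for the middle ports of the three links of the move. Obtain each remaining port $u$ by attaching $\alpha\cup\{u\}$ along $\alpha$. Now:

- $\alpha\cup\{u\}$ has the distribution given by $\mu$, for every port $u$;
- so has $\Lambda_e$, for every test $e$ in the branch of the move;
- the marginals on $\{\omega,o,s,y\}$ and $\{\omega,o,s',y'\}$ are $\mu^{\sigma,\tau}$ and $\mu^{\sigma',\tau'}$.

For each $\kappa\in\mathcal K_\rho$, choose $i\in I_\kappa$ with $e(i)$ in the branch. Attach $\Phi_i$ along $\Phi_i\setminus\{h_\kappa\}\subseteq\Lambda_{e(i)}$, which gives $h_\kappa$. Then attach $\Psi_i$ along $e(i)\cup\{h_\kappa\}\subseteq\Phi_i$, which gives a fresh copy of $c_i$. In $D_\rho$, use this fresh copy for $c_i$ and the original samples for the other $c_j$, $j\in I_\kappa$.

Every edge inside $D_\rho$ now agrees with $\mu$. The edges $\omega u$ and $c_ju$ with $j\neq i$ lie in $\alpha\cup\{u\}$. The edges $c_jh_\kappa$ with $j\ne i$ lie in $\Phi_i$. The edges at $c_i$ lie in $\Psi_i$. Mixing these distributions according to the coupling gives $\nu_\rho$. □

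### 6.3 From Realizations to Group Solutions

**Lemma 7.** *Let $\Gamma$ be a finite group with $|\Gamma|\ge|Q|$ and with chosen elements $g_a$. There is a solution $\mu$ of $\mathcal S_0$, on finite domains, such that every network with a realization over $\mu$ has a $\Gamma$-solution.*

*Proof:* Choose distinct elements $g_\sigma$, $\sigma\in Q$, and put $g_{\mathsf{copy}}=g_{\mathsf{reset}}=1$. Give the first test of each link the label of that link, and the second test the label $1$. Write $g_e$ for the label of test $e$. If the ports are given *values* $\gamma_u\in\Gamma$, a test $e$ from $u$ to $u'$ is *true* iff $\gamma_{u'}=\gamma_ug_e$.

*The domains.* A **key** is a list of triples $(b_i,d_i,m_i)\in\mathbb Z_2\times\Gamma\times\Gamma$, one for each index. It is *even* iff $\sum_{i\in I_\kappa}b_i=0$ for every clause. It is *$\kappa$-odd* iff this sum is $1$ for $\kappa$ and $0$ for all other clauses.

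Given a key, the **code** of a port $u$ with value $\gamma_u$ is a list of pairs $(\xi_0,\xi_1)\in\Gamma^2$, one for each $i$ with $u\in e(i)$. The pair for $i$ is defined by

$$\xi_{b_i}=d_i,\qquad
\xi_{1-b_i}=\begin{cases}m_i\gamma_ug_{e(i)}&\text{if }e(i)\text{ starts at }u,\\ m_i\gamma_u&\text{if }e(i)\text{ ends at }u.\end{cases} \tag{10}$$

The key and the code together determine $\gamma_u$. The states of $\omega$ are the keys, and the states of a port are such lists of pairs. Finally, $X_{c_i}=\mathbb Z_2\times\Gamma$ and $X_{h_\kappa}=(\mathbb Z_2\times\Gamma)^{I_\kappa}$.

*The distributions.* Given a test $e$ and a set of keys, perform the following experiment. Draw a key uniformly from the set. Independently, draw the values of the two ports of $e$ uniformly, subject to $e$ being true. Let $\omega$ be the key and let the two ports be their codes. Put $c_i=(b_i,d_i)$ and $h_\kappa=(c_i)_{i\in I_\kappa}$.

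Define $\mu$ on $\Lambda_e$ by this experiment with the even keys. For $i\in I_\kappa$, define $\mu$ on $\Phi_i$ and $\Psi_i$ by the experiment for $e(i)$ with the $\kappa$-odd keys.

*Consistency.* We first show the following.

$(*)$ For every test $e$ and every $j\in I_\kappa$, the ports of $e$ and the variables $c_i$, $i\ne j$, have the same joint distribution for even keys as for $\kappa$-odd keys.

Fix the values of the two ports. For each port common to $e$ and $e(j)$, the entry $\xi_{1-b_j}$ of its pair for $j$ has the form $m_jg$, where $g$ does not depend on the key. If there are two common ports, then $e(j)=e$ is true and $g$ is the same for both. If there are none, put $g=1$. The map

$$(b_j,d_j,m_j)\mapsto(1-b_j,\ m_jg,\ d_jg^{-1})$$

is an involution that exchanges even and $\kappa$-odd keys. By (10) it preserves both codes, and it does not change $c_i$ for $i\ne j$. This proves $(*)$.

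Consider two generating clusters defined with the same set of keys. If their tests coincide, they come from the same experiment. Otherwise they share at most one port, whose value is uniform and independent of the key in both experiments. So they agree on their intersection.

Now consider two generating clusters defined with different sets of keys. Their intersection contains neither $\omega$ nor any $h_\kappa$. Each of $\Phi_i,\Psi_i$ omits some $c_j$ of its clause, because $|I_\kappa|\ge2$. By $(*)$, its marginal on the intersection is therefore that of $\Lambda_{e(i)}$. This reduces the comparison to the previous case. Hence $\mu$ is a solution.

*Decoding.* Take a realization and a joint state in the support of $\nu_\rho$. On every edge, this state has positive probability under $\mu$. Therefore:

- by the edges $\omega u$, the key $\omega$ is even and every port is the code of a unique value $\gamma_u$;
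- by the edges $c_ih_\kappa$, the first components of the $c_i$, $i\in I_\kappa$, sum to $1$ for each $\kappa\in\mathcal K_\rho$;
- by the edges $c_iu$, if $c_i=(b,d)$ then $\xi_b=d$ in the pair for $i$, at both ports of $e(i)$.

So each $\kappa\in\mathcal K_\rho$ has an index $i$ with $c_i=(1-b_i,d)$ for some $d$. By (10), the test $e(i)$ is true. Thus every clause in $\mathcal K_\rho$ contains a true test.

It follows that some move $(\sigma,a,\sigma')$ of $\rho$ has an entirely true branch. Otherwise the set of all false tests would be a clause in $\mathcal K_\rho$. Put $x=\gamma_o^{-1}\gamma_y$ and $x'=\gamma_o^{-1}\gamma_{y'}$. The true tests say that

$$\gamma_o^{-1}\gamma_s=g_\sigma,\qquad\gamma_o^{-1}\gamma_{s'}=g_{\sigma'},$$

and that $x'=xg_a$ if $a\ne\mathsf{reset}$, while $x'=1$ if $a=\mathsf{reset}$.

The pair $(\sigma,x)$ is a function of the states of $\omega,o,s,y$. The pair $(\sigma',x')$ is a function of the states of $\omega,o,s',y'$. These functions do not depend on the arc. Applying them to the distributions $\nu_n$ gives a $\Gamma$-solution, with couplings supplied by the $\nu_\rho$. □

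## 7 From Realizations to Zero Constraints

We cannot simply add the sets $D_b$ as clusters. They would be coupled to each other and to $\mathcal S_0$ on their whole intersections. We avoid this by giving them private copies of their variables.

Given a network, extend $G$ to a graph $G'$ as follows.

- For each arc $\rho$ and each edge $vw$ of $G$ inside $D_\rho$, add a path $v,\ v^{\rho,w},\ w^{\rho,v},\ w$ with two new vertices.
- For each arc $\rho$, each end $n$ of $\rho$ and each $v\in D_n$, add a leaf $v^{\rho,n}$ adjacent to $v$.

The vertices $v^{\rho,w}$ and $v^{\rho,n}$ are *copies* of $v$. Each is adjacent to $v$. A copy, and its path or leaf edge, *belongs* to the blocks in its superscript. Let $C_b$ be the set of copies belonging to block $b$. For $v\in D_b$, let $C_{b,v}$ consist of $v$ and its copies in $C_b$.

Let $\mathcal S$ be generated by $\mathcal S_0$, the vertex sets of the new paths, and the leaf edges. Let $\mathcal S'$ be generated by $\mathcal S$ and all the sets $C_b$ and $C_{b,v}$. Both are cluster families for $G'$.

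**Lemma 8.** *$\mathcal S$ and $\mathcal S'$ are equivalent iff the network has a realization over every solution of $\mathcal S_0$, for all finite domains.*

*Proof:* Every variable of $D_\rho$ lies on an edge inside $D_\rho$. Hence each $v\in D_b$ has a copy in $C_b$, and the distributions in a realization agree with $\mu$ on single variables.

Suppose realizations always exist, and let $\mu$ be a solution of $\mathcal S$. Take a realization over its restriction to $\mathcal S_0$. To $\nu_b$, attach each path belonging to $b$ along its two ends, and each leaf edge belonging to $b$ along its vertex in $G$. Call the result $\hat\nu_b$. It agrees with $\mu$ on these paths and leaf edges. If $n$ is an end of $\rho$, then $\hat\nu_n$ and $\hat\nu_\rho$ agree on $D_n\cup\{v^{\rho,n}\mid v\in D_n\}$.

Give $C_b$ and $C_{b,v}$ the marginals of $\hat\nu_b$. Each of these clusters contains at most one variable of $G$. Its intersection with a generator of $\mathcal S$ is therefore at most one such variable, or lies in a path or leaf edge belonging to $b$. New clusters of different blocks share at most one variable of $G$ and no copies, unless the blocks are an arc and one of its ends. In that case they intersect within the set on which $\hat\nu_n$ and $\hat\nu_\rho$ agree. So $\mu$ extends to a solution of $\mathcal S'$.

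Conversely, suppose the families are equivalent, and let $\mu$ be a solution of $\mathcal S_0$. Extend it to $\mathcal S$ by giving every copy the domain and the state of its original. Some solution of $\mathcal S'$ has the same marginals on the edges of $G'$.

In $C_{b,v}$, every copy equals $v$ with probability one. So in $C_b$, all copies of the same variable are equal with probability one. Identifying them gives a distribution $\nu_b$ on $X_{D_b}$. The edges $v^{\rho,w}w^{\rho,v}$ give the first condition of Definition 4. The intersections $C_\rho\cap C_n$ give the second. □

*Proof of Theorem 2:* For given domains, both relaxations are projections of explicit rational polytopes, so their equality is decidable. Enumerating domain sizes shows that the problem is in $\Pi_1$.

Given $z$, build the network of Lemma 5 and then $G',\mathcal S,\mathcal S'$. If $z$ is safe, the families are equivalent by Lemmas 5, 6 and 8. If not, Lemmas 5 and 7 give a solution of $\mathcal S_0$ over which there is no realization, and the families are inequivalent by Lemma 8.

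The graph $G$ does not depend on $z$. Deleting its vertices from $G'$ leaves components with at most two vertices, so the treewidth is bounded. The set $C_\rho$ has at most two copies per edge of $G$ and eight leaves. The set $C_n$ has at most 24 elements, since the network has degree at most 6. Hence all clusters have bounded size. □

## 8 Comparing Local Consistencies

A CSP on $E$ has finite domains and relations $F_A\subseteq X_A$, $A\in E$. A cluster family $\mathcal S$ **accepts** it iff there are non-empty relations $Y_S\subseteq X_S$, $S\in\mathcal S$, such that $Y_A\subseteq F_A$ for $A\in E$, and $Y_S$ projects onto $Y_{S'}$ whenever $S'\subset S$. In the terms of [2, §4.1], we add universal relations and enforce $I(\mathcal S)$-consistency, and no relation becomes empty.

**Theorem 9.** *Given $E$ and cluster families $\mathcal S,\mathcal S'$, it is decidable whether every CSP on $E$ accepted by $\mathcal S$ is accepted by $\mathcal S'$.*

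The reason for the difference from Theorem 2 is that mixtures are replaced by unions, and finitely many terms of each union suffice.

### 8.1 Chordal Graphs

An **$\mathcal S$-graph** is a possibly infinite chordal graph with vertices colored by $V$, in which every non-empty clique has distinct colors that form a set in $\mathcal S$. All maps below preserve colors.

A vertex is *simplicial* iff its neighbors form a clique, possibly empty. An **extension** of a finite $\mathcal S$-graph is an $\mathcal S$-graph obtained by adding finitely many vertices, each simplicial when added. Every finite $\mathcal S$-graph is an extension of the empty graph.

Suppose relations $Y_S$ witness acceptance. An *assignment* of a finite $\mathcal S$-graph gives states to its vertices so that each clique with colors $S$ has its joint state in $Y_S$. By the projection property, every assignment can be continued to every extension.

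For a finite tuple $x$ of vertices, let $H(x)$ be the subgraph induced by $x$ and all induced paths between vertices of $x$. The next lemma is closely related to Halin's work on infinite chordal graphs [21]. We include a direct proof.

**Lemma 10.** *In any $\mathcal S$-graph, $H(x)$ is finite, and every finite induced subgraph containing $H(x)$ is an extension of it.*

*Proof:* Fix vertices $u,v$. For $w$ neither equal nor adjacent to $v$, let $K(w)$ be the component of $v$ after deleting $w$ and its neighbors. Let $N(w)$ be the set of neighbors of $w$ that have a neighbor in $K(w)$. By chordality, $N(w)$ is a clique, so $|N(w)|\le|V|$. On an induced path from $u$ to $v$, the successor of $w$ lies in $N(w)$.

Suppose there are infinitely many such paths. By König's lemma, there is an infinite induced path $u=w_0,w_1,\dots$ of which every initial segment extends to an induced path to $v$. For $i\ge2$ we have $u\notin K(w_i)$. Otherwise the non-adjacent vertices $w_{i-1},w_{i+1}$ would both lie in $N(w_i)$. So every path from $u$ to $v$ meets $N(w_i)$.

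Assume that distinct vertices $q_1,\dots,q_k$ lie in $N(w_i)$ for all $i$ in an infinite set. This is trivial for $k=0$. An induced path from $u$ to $v$ that follows $w_0,w_1,\dots$ long enough contains three neighbors of each $q_j$, so it contains no $q_j$. Being finite, it has a vertex $q_{k+1}$ that lies in infinitely many of those sets $N(w_i)$. Continuing contradicts $|N(w_i)|\le|V|$. Hence $H(x)$ is finite.

For the second claim, delete simplicial vertices outside $H(x)$ as long as possible. An inner vertex of an induced path is not simplicial, so all remaining simplicial vertices lie in $x$. In a finite chordal graph, every non-simplicial vertex lies on an induced path between two simplicial vertices [22]. So only $H(x)$ remains. □

### 8.2 Finite Certificates

For $C\in\mathcal S'$, a **$C$-pattern** is a finite $\mathcal S$-graph with one marked vertex of each color in $C$. A **certificate** consists of non-empty finite sets $\mathcal P_C$ of $C$-patterns, one for each $C\in\mathcal S'$, such that:

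1. for $A\in E$, the marked vertices of each pattern in $\mathcal P_A$ form a clique;
2. whenever one of $C,C'$ contains the other, every $H\in\mathcal P_C$ has an extension to which some $H'\in\mathcal P_{C'}$ maps homomorphically, preserving the marks with colors in $C\cap C'$.

We use Rosati's theorem [23]: if a Boolean conjunctive query is false in some possibly infinite database that contains a given finite database and satisfies a given finite set of inclusion dependencies, then it is false in a finite such database. An inclusion dependency says that a projection of one relation is contained in a projection of another.

*Proof of Theorem 9:* Finite counterexamples can be enumerated. So can certificates, together with the extensions and maps in condition 2. It suffices to show that a certificate exists iff there is no counterexample.

Suppose there is a certificate and $\mathcal S$ accepts a CSP. Let $Y'_C$ be the set of joint states of the marked vertices, over all assignments of all patterns in $\mathcal P_C$. These relations are non-empty. Condition 1 gives $Y'_A\subseteq F_A$. Condition 2, used in both directions, gives the projection property. So $\mathcal S'$ accepts.

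Suppose now that there is no counterexample. By adding simplicial vertices forever, build an $\mathcal S$-graph in which every clique, including the empty one, can be enlarged to any larger color set in $\mathcal S$. Let $\mathcal U$ be an $\omega$-saturated elementary extension of it [24]. Thus every finitely satisfiable set of first-order conditions on a tuple, with finitely many parameters, is satisfiable in $\mathcal U$. Being an $\mathcal S$-graph with the enlargement property is expressed by first-order sentences, so $\mathcal U$ is one too.

Call a map from a finite $\mathcal S'$-graph to $\mathcal U$ *admissible* iff it takes every clique with color set in $E$ to a clique. We claim that every finite $\mathcal S'$-graph $T$ has an admissible map.

The existence of such a map is a conjunctive query. The cliques of $\mathcal U$ form non-empty relations $Y_S$, $S\in\mathcal S$, with the projection property, which is a set of inclusion dependencies. If the query were false, Rosati's theorem would give finite non-empty relations with this property in which it is false. Their members indexed by $E$ form a CSP accepted by $\mathcal S$, hence by $\mathcal S'$. But then $T$ has an assignment, which makes the query true. This proves the claim.

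A *$C$-probe* is a finite $\mathcal S'$-graph with a marked clique of colors $C$. Call a tuple $x$ of $\mathcal U$ with colors $C$ *valid* iff every $C$-probe has an admissible map taking its marks to $x$. Finitely many probes can be glued along their marked cliques into one probe. By the claim and saturation, valid tuples exist for every $C$.

Let $C'\subset C$. Restrictions of valid tuples to $C'$ are valid, since every $C'$-probe extends to a $C$-probe. Conversely, every $C$-probe is a $C'$-probe after forgetting marks. By saturation, every valid tuple on $C'$ therefore extends to a valid tuple on $C$. For $A\in E$, valid tuples are cliques.

For a pattern $H$, let $\mathcal U[H]$ be the set of images of its marked tuple under homomorphisms to $\mathcal U$. If $x$ is valid, then $H(x)$ is a pattern by Lemma 10, and $x\in\mathcal U[H(x)]$. Moreover, every tuple in $\mathcal U[H(x)]$ is valid. Indeed, by Lemma 10 each probe maps admissibly into an extension of $H(x)$, and every homomorphism from $H(x)$ to $\mathcal U$ can be continued to that extension.

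So the set of valid tuples on $C$ is an intersection of definable sets, and also the union of the definable sets $\mathcal U[H(x)]$ over valid $x$. None of these definitions uses parameters. By saturation, finitely many members of the union suffice. Let $\mathcal P_C$ consist of the corresponding patterns $H(x)$.

Condition 1 holds because valid tuples on $A\in E$ are cliques. For condition 2, let $H(x)\in\mathcal P_C$. Restrict or extend $x$ to a valid tuple on $C'$. This tuple lies in $\mathcal U[H']$ for some $H'\in\mathcal P_{C'}$. By Lemma 10, the image of $H'$ together with $H(x)$ induces an extension of $H(x)$. Hence we have a certificate. □

## 9 Conclusion

Without zero constraints, equivalence of coupling schemes is a connectivity question. With them, equivalence over all finite domains is undecidable, even within a bounded level of the hierarchy. The cause is quantitative: the weights of an infinite mixture can carry out a computation, whereas in the crisp setting finite unions suffice.

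Several questions remain.

- What is the least cluster size for which equivalence is undecidable? Our proof says nothing about triplets, the most common clusters in practice.
- What is the complexity of equivalence for a fixed domain size, such as Boolean variables?
- The procedure in Theorem 9 consists of two enumerations, and we have no bound on its running time.
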